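\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sig}{sig}
\allowdisplaybreaks

\begin{document}
\title{Consensus and Tracking from One Drift Inequality\\
in Zeroth-Order Distributed Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}.
This paper gives a short proof of the convergence result of Li and Huang
(arXiv:2607.14734) for a slow-fast zeroth-order optimization scheme: the reduced
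system reaches practical consensus in fixed time and tracks the moving minimizer
with bounded mean-square error. Both properties follow from one drift inequality
and one elementary comparison lemma, for all positive gains. Two explicit
examples show that the originally stated bounds are false with their printed
constants. We therefore prove bounds of the same form with corrected constants,
and the resulting range of tracking rates is optimal. We also prove the
accompanying slow-fast approximation theorem with its original rate.

\medskip
\noindent{\bf Keywords:} Distributed optimization; Zeroth-order methods;
Fixed-time consensus; Stochastic differential equations.

\section{Introduction}

In distributed time-varying optimization, a network of agents must follow the
minimizer of a sum of changing local costs. Several parts of this task are well
understood. Strong convexity gives tracking of a moving equilibrium
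\cite{Davydov}. Contracting systems stay close in mean square to their
noise-free versions \cite{Pham}. Differences between the local gradients cause a
bias that is controlled by the spectral gap \cite{Yuan}. A sublinear and a
superlinear feedback together give a settling time that is bounded independently
of the initial state \cite{Polyakov,Zuo}.

Li and Huang studied the problem for stochastic multi-agent systems, first with
derivative information \cite{LH25} and then with function values only
\cite{LH}. In the latter scheme, a fast filter smooths finite differences and
feeds them to the agents. The main result concerns the reduced system, in which
the filter is at equilibrium. It asserts practically fixed-time consensus and
exponentially ultimately bounded tracking \cite[Theorems 4.2 and 4.3]{LH}. An
approximation theorem \cite[Theorem 4.1]{LH} links the reduced system to the
original one. We know of no other proof of these results.

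The convergence proof in \cite{LH} estimates twelve terms in two Lyapunov
computations, imposes two conditions on the gains, and invokes two stochastic
stability criteria. It meets three difficulties. First, the fixed-time criterion,
as quoted there from \cite{Min}, requires a locally Lipschitz drift, which the
sublinear feedback does not give. Second, the consensus estimate loses factors
of the network size. Third, the tracking estimate applies the spectral gap to a
vector whose average need not vanish. The last two points affect the statements
themselves, so \emph{the printed constants cannot be proved by any argument}.

The contributions of this paper are the following.
\begin{itemize}
\item We derive consensus and tracking from the same inequality
(Lemma \ref{lem:drift}). It rests on one observation: if $\tilde x$ is the
average state, then $(\tilde x-z)^T\sum_i\nabla f_i(t,z)$ vanishes both at
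$z=\tilde x$ and at the minimizer. No gain condition is needed.
\item We replace both stability criteria by It\^o's formula for the squared
distance to a ball (Lemma \ref{lem:ball}). A shrinking ball gives consensus, and
a ball of radius zero gives tracking.
\item We disprove the printed constants and correct them. We also complete the
proof of the approximation theorem. That proof is comparable in length to the
original, and the main result does not depend on it.
\end{itemize}

The model, the finite-difference bias bound and the use of monotonicity in the
approximation theorem come from \cite{LH}. The lower bound for the coupling is
standard \cite{Zuo,LH}. Comparison with a noise-free evolution is in the spirit
of \cite{Pham}, our radius solves the fixed-time equation of \cite{Polyakov},
and squared distances to sets are familiar from stochastic viability theory
\cite{Buckdahn}. Subtracting a corrector is a classical device of averaging
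\cite{Pavliotis}.

Section 2 collects the tools, and Section 3 describes the systems. Section 4
proves the three theorems, numbered as in \cite{LH}; the main result is in
Section 4.2. Section 5 gives the counterexamples, and Section 6 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius
norm. For $x=(x_1,\dots,x_n)\in\R^{nd}$, let $\tilde x=\frac1n\sum_ix_i$ and
$\Pi x=x-\one\otimes\tilde x$. Then $\Pi$ is an orthogonal projection, and
\begin{equation}\label{eq:var}
\|\Pi x\|^2=\frac1{2n}\sum_{i,j}\|x_i-x_j\|^2 .
\end{equation}
The map $\sig^m$ applies $v\mapsto\operatorname{sign}(v)|v|^m$ to each
coordinate. All processes are defined on a filtered probability space satisfying
the usual conditions.

\subsection{Basic Lemmas}

We repeatedly use $bu-cu^2\le b^2/(4c)$ for $c>0$. Apart from standard
stochastic calculus, only two results are quoted.

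\begin{lemma}[\cite{Hardy}]\label{lem:norm}
For $v\in\R^N$ and $m>0$, one has
$\sum_l|v_l|^{m+1}\ge\min\{1,N^{(1-m)/2}\}\|v\|^{m+1}$.
\end{lemma}

\begin{lemma}[a special case of {\cite[Theorem 3.1.1]{Liu}}]\label{lem:exist}
Let $b(t,x)$ and $\sigma(t,x)$ be progressively measurable and continuous in
$x$, with deterministic bounds on bounded sets of $(t,x)$. Suppose that, for a
constant $L$,
\[
\ip{x-y}{b(t,x)-b(t,y)}\le L\|x-y\|^2,\qquad
\|\sigma(t,x)-\sigma(t,y)\|_F\le L\|x-y\|.
\]
Then $dx=b\,dt+\sigma\,dB$ has a unique global continuous adapted solution for
every $\mathcal F_0$-measurable initial state.
\end{lemma}

\subsection{Graph theory}

Consider a connected undirected graph on $n\ge2$ vertices with weights
$a_{ij}=a_{ji}\ge0$. Let $\mathcal L_m$ be the Laplacian for the weights
$a_{ij}^{2/(m+1)}$, and put $\mathcal L=\mathcal L_1$. The second smallest
eigenvalue $\lambda_2[\mathcal L_m]$ is positive. Given
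$\alpha_2,\alpha_3,\alpha_4>0$ and $0<p<1<q$, define the coupling
$\Gamma=(\Gamma_1,\dots,\Gamma_n)$ by
\[
\Gamma_i(x)=\sum_ja_{ij}\phi(x_i-x_j),\qquad
\phi(v)=\alpha_2v+\alpha_3\sig^p(v)+\alpha_4\sig^q(v),
\]
and set
\[
c_1=\alpha_2\lambda_2[\mathcal L],\qquad
c_p=\tfrac{\alpha_3}2\,(2\lambda_2[\mathcal L_p])^{\frac{p+1}2},\qquad
c_q=\tfrac{\alpha_4}2\,(n^2d)^{\frac{1-q}2}(2\lambda_2[\mathcal L_q])^{\frac{q+1}2}.
\]

\begin{lemma}\label{lem:graph}
One has $\Pi\Gamma=\Gamma$ and $\ip{x-y}{\Gamma(x)-\Gamma(y)}\ge0$. With
$s=\|\Pi x\|$,
\[
\ip{x}{\Gamma(x)}\ge c_1s^2+c_ps^{p+1}+c_qs^{q+1}.
\]
\end{lemma}

\begin{proof}
Since $\phi$ is odd,
$\ip{y}{\Gamma(x)}=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^T\phi(x_i-x_j)$. This
identity and the monotonicity of $\phi$ give the first two claims. For the last,
take $y=x$. For $m=1,p,q$, apply Lemma \ref{lem:norm} to the vector
$(a_{ij}^{1/(m+1)}(x_i-x_j))_{i,j}\in\R^{n^2d}$, whose squared norm is
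$2x^T(\mathcal L_m\otimes I_d)x\ge2\lambda_2[\mathcal L_m]s^2$.
\end{proof}

\subsection{Stability}

\begin{definition}
A system with unique solutions achieves \emph{practically fixed-time consensus}
(Pfxc) if there are $T_0$ and $\varrho$, independent of the initial state, such
that $\frac1n\E\|\Pi x(t)\|^2\le\varrho$ for all $t\ge T_0$. An error $e(t)$ is
\emph{globally exponentially ultimately bounded in mean square} (MS-GEUB) if
$\E\|e(t)\|^2\le K_1\exp(-kt)\,\E\|e(0)\|^2+K_2$ for fixed $k,K_1,K_2>0$.
\end{definition}

\begin{lemma}\label{lem:ball}
Let $de=b\,dt+S\,dB$ be an It\^o process with $S$ bounded and
$\E\|e(0)\|^2<\infty$. Let $\rho\ge0$ be adapted with $C^1$ paths, and put
$u=(\|e\|-\rho)_+$ and $U=u^2/2$. Suppose that, for constants $c,k>0$ and
$\nu\ge1$,
\begin{equation}\label{eq:ball}
u\left(\frac{\ip{e}{b}}{\|e\|}-\dot\rho\right)+\frac12\|S\|_F^2\le c-kU^\nu,
\end{equation}
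where the first term is zero if $u=0$. Then $\E U(t)\le v(t)$ for all $t\ge0$,
where $\dot v=c-kv^\nu$ and $v(0)=\E U(0)$.
\end{lemma}

\begin{proof}
As a function of $(e,\rho)$, $U$ is $C^1$, with $\partial_\rho U=-u$ and
$\nabla_eU=ue/\|e\|$. This gradient is $e$ minus its projection onto the ball of
radius $\rho$, so it is $1$-Lipschitz in $e$. Mollifications of $U$ in $e$
therefore have Hessian at most $I$, and their first derivatives converge
uniformly to those of $U$. Applying It\^o's formula to them and passing to the
limit gives
\[
U(t)\le U(t')+\int_{t'}^t(c-kU^\nu)+N_t-N_{t'}\quad(t'\le t),
\qquad N_t=\int_0^t(\nabla_eU)^TS\,dB.
\]
The local martingale $N$ satisfies $N_t\ge-U(0)-ct$, so it is a supermartingale.
Thus $m=\E U$ is finite and, by Jensen's inequality,
$m(t)\le m(t')+\int_{t'}^t(c-km^\nu)$.

Suppose that $m(t)>v(t)$, and let $t'=\sup\{r\le t:m(r)\le v(r)\}$. Since
$m(r)-cr$ is nonincreasing, $m(t')\le v(t')$. As $m>v$ on $(t',t]$, we get
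$m(t)\le v(t')+\int_{t'}^t(c-kv^\nu)=v(t)$, a contradiction.
\end{proof}

\section{Problem Formulation}

\subsection{Distributed optimization}

Agent $i$ has a state $x_i\in\R^d$ and can evaluate a cost
$f_i\in C^2(\R\times\R^d)$. Let $x_t^*$ denote the minimizer of
$\sum_if_i(t,\cdot)$.

\begin{problem}
Using only cost values and the states of neighbors, keep the consensus error
$\frac1n\E\|\Pi x\|^2$ and the tracking error
$\frac1n\E\|x-\one\otimes x_t^*\|^2$ within explicit bounds.
\end{problem}

\begin{assumption}\label{A:graph}
The agents communicate over a fixed connected undirected graph.
\end{assumption}

\subsection{Slow-fast coupling system}

Fix $\alpha_1,\kappa,T_r>0$, $a\in(0,1)$ and a measurable function
$\gamma_t\in(0,1]$. The excitations $r_i(t)\in[1-a,1+a]$ are adapted and are
constant on each interval $[lT_r,(l+1)T_r)$, $l=0,1,\dots$. With
$\mathbf e_\ell$ the coordinate vectors of $\R^d$, define
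$G=(G_1,\dots,G_n)$ by
\[
G_i(t,x)=\sum_{\ell=1}^d
\frac{f_i(t,x_i+\gamma_tr_i\mathbf e_\ell)-f_i(t,x_i-\gamma_tr_i\mathbf e_\ell)}
{2\gamma_tr_i}\,\mathbf e_\ell .
\]
This is $A_i/r_i$ in the notation of \cite{LH}. For $\varepsilon\in(0,1]$, the
scheme of Li and Huang reads
\begin{align}
dx&=-\bigl(\alpha_1g+\Gamma(x)\bigr)dt+\Sigma(t,x)\,dB^x,\label{eq:slow}\\
\varepsilon\,dg_i&=\kappa r_i\bigl(G_i(t,x)-g_i\bigr)dt
+\beta_\varepsilon\sqrt\varepsilon\,\sigma_i^g(t,g_i)\,dB^g.\label{eq:fast}
\end{align}
Here $\Sigma$ collects the diffusion matrices $\sigma_i^x(t,x_i)$. The agents
may share one Brownian motion or have independent ones. The reduced system is
\begin{equation}\label{eq:red}
d\bar x=-\bigl(\alpha_1G(t,\bar x)+\Gamma(\bar x)\bigr)dt+\Sigma(t,\bar x)\,dB^x .
\end{equation}
The initial states $x(0)=\bar x(0)=x^o$ and $g(0)$ are square integrable and do
not depend on $\varepsilon$.

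\section{Main results}

Assumption \ref{A:graph} and the following assumptions are in force throughout.

\begin{assumption}\label{A:sigma}
The matrices $\sigma_i^x$ and $\sigma_i^g$ are measurable, uniformly Lipschitz
in the state, and of Frobenius norm at most $\bar\sigma$.
\end{assumption}

\begin{assumption}\label{A:f}
Each $f_i(t,\cdot)$ is $\mu$-strongly convex with $L_1$-Lipschitz gradient, and
$\|\nabla f_i(t,y)-\nabla f_j(t,z)\|\le L_2\|y-z\|+L_3$ for all $i,j,t,y,z$.
\end{assumption}

\begin{assumption}\label{A:star}
The minimizer satisfies $\|\dot x_t^*\|\le M$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{LH}, with two clarifications. There the bound
$\bar\sigma$ is printed for the smaller of the two norms, but it is used for
both. Regularity of the diffusion matrices is left implicit there. We use their
Lipschitz continuity only for well-posedness and in Theorem \ref{th:approx}.
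\end{remark}

\subsection{Stochastic Singular Perturbation Analysis}

\begin{lemma}\label{lem:G}
The map $G(t,\cdot)$ is $\sqrt d\,L_1$-Lipschitz, and
$\|G_i(t,x)-\nabla f_i(t,x_i)\|\le C_A\gamma_t$, where
$C_A=\frac12\sqrt d\,L_1(1+a)$.
\end{lemma}

\begin{proof}
The $\ell$-th coordinate of $G_i$ equals
$\frac12\int_{-1}^1\partial_\ell f_i(t,x_i+\theta\gamma_tr_i\mathbf e_\ell)\,d\theta$.
It is $L_1$-Lipschitz in $x_i$ and lies within $L_1\gamma_tr_i/2$ of
$\partial_\ell f_i(t,x_i)$.
\end{proof}

Since $G$ is Lipschitz and $\Gamma$ is continuous and monotone,
Lemma \ref{lem:exist} gives unique global solutions of
\eqref{eq:slow}--\eqref{eq:fast} and of \eqref{eq:red}. Section 4.2 uses nothing
else from this subsection.

In \cite{LH}, the next theorem is obtained by applying an estimate for a filter
with frozen input to a filter whose input moves. We avoid that step by
estimating the time integral of the filter error.

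\begin{theorem}\label{th:approx}
For each $T>0$ there is a constant $C(T)$, independent of $\varepsilon$, such
that
\[
\sup_{t\le T}\E\|x(t)-\bar x(t)\|^2\le C(T)(\varepsilon+\beta_\varepsilon^2).
\]
In particular, the left side tends to zero with $\varepsilon$ whenever
$\beta_\varepsilon\to0$.
\end{theorem}

\begin{proof}
Let $t\le T$, and let $K$ denote deterministic constants independent of
$\varepsilon$ and $\beta_\varepsilon$. Put
\[
Z_t=1+\sup_{[0,t]}\|x\|+\int_0^t\|\Gamma(x)\|,
\]
and define $\bar Z_t$ in the same way from $\bar x$. By Lemma \ref{lem:G},
$\|G(t,x)\|\le K(1+\|x\|)$.

\emph{Step 1: the filter.} Write $g=h+\xi$, where
$\varepsilon\dot h_i=\kappa r_i(G_i(t,x)-h_i)$ and $h(0)=0$. Then
$\varepsilon\,d\xi_i=-\kappa r_i\xi_i\,dt+\beta_\varepsilon\sqrt\varepsilon\,\sigma_i^g\,dB^g$,
and It\^o's formula for $\varepsilon\|\xi\|^2$ gives
\begin{equation}\label{eq:xi}
2\kappa(1-a)\,\E\int_0^T\|\xi\|^2\le
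\varepsilon\,\E\|g(0)\|^2+n\bar\sigma^2T\beta_\varepsilon^2 .
\end{equation}
By variation of constants, $h_i(t)$ is an integral of past values of $G_i$
against a positive kernel of mass at most one. Hence $\|h(t)\|\le KZ_t$. Define
the corrector $w$ by
\[
w_i(t)=\alpha_1\int_0^t\bigl(G_i(\cdot,x)-h_i\bigr)
=\frac{\alpha_1\varepsilon}{\kappa}\int_0^t\frac{\dot h_i}{r_i}.
\]
Integrating over the at most $1+T/T_r$ intervals on which $r_i$ is constant
gives $\sup_{[0,T]}\|w\|\le K\varepsilon Z_T$.

\emph{Step 2: a moment bound.} Let $s=\|\Pi x\|$ and
$\Phi(x)=\sqrt{1+\|x\|^2}+\sqrt{1+s^2}$. The first and second derivatives of
$\Phi$ are bounded. Lemma \ref{lem:graph} gives
$\ip{\nabla\Phi}{\Gamma}\ge c_qs^{q+1}/\sqrt{1+s^2}$, and so
\[
\|\Gamma(x)\|\le K(1+s^q)\le K\bigl(1+\ip{\nabla\Phi(x)}{\Gamma(x)}\bigr).
\]
Apply It\^o's formula to $\Phi(x)$ and use $\|g\|\le KZ+\|\xi\|$. This yields
\[
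Z_t\le K\Bigl(1+\|x^o\|+\int_0^T\|\xi\|+\sup_{[0,T]}|N|\Bigr)+K\int_0^tZ,
\]
where $N=\int(\nabla\Phi)^T\Sigma\,dB^x$ has a bounded integrand. Gr\"onwall's
inequality on each path, Doob's inequality and \eqref{eq:xi} give
$\E Z_T^2\le K(1+\beta_\varepsilon^2)$. The same argument, with $G(t,\bar x)$ in
place of $g$, gives $\E\bar Z_T^2\le K$.

\emph{Step 3: the comparison.} The process $y=x-\bar x-w$ starts at zero and
satisfies
\[
dy=-\bigl[\alpha_1\bigl(G(t,x)-G(t,\bar x)+\xi\bigr)+\Gamma(x)-\Gamma(\bar x)\bigr]dt
+\bigl[\Sigma(t,x)-\Sigma(t,\bar x)\bigr]dB^x .
\]
Monotonicity gives
$-\ip{y}{\Gamma(x)-\Gamma(\bar x)}\le\|w\|(\|\Gamma(x)\|+\|\Gamma(\bar x)\|)$.
In It\^o's formula for $\|y\|^2$, the stochastic integral has mean zero by
Step 2. Since $G$ and $\Sigma$ are Lipschitz,
\begin{align*}
\E\|y(t)\|^2
&\le K\,\E\int_0^t\bigl(\|y\|^2+\|w\|^2+\|\xi\|^2\bigr)
+K\varepsilon\,\E\bigl[Z_T(Z_T+\bar Z_T)\bigr]\\
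&\le K\int_0^t\E\|y\|^2+K(\varepsilon+\beta_\varepsilon^2).
\end{align*}
Gr\"onwall's inequality and $x-\bar x=y+w$ finish the proof.
\end{proof}

\subsection{Convergence Analysis of the Reduced System}

Put $H=\alpha_1L_3\sqrt{n/2}$ and $\Theta=\alpha_1C_A\sqrt n$. These constants
measure the differences between the local gradients and the finite-difference
bias, respectively.

\begin{lemma}\label{lem:drift}
Let $x\in\R^{nd}$, and let $z$ be either $\tilde x$ or $x_t^*$. With
$e=x-\one\otimes z$ and $s=\|\Pi x\|$,
\begin{equation}\label{eq:drift}
-\ip{e}{\alpha_1G(t,x)+\Gamma(x)}
\le\Theta\|e\|-\alpha_1\mu\|e\|^2+s\,(H-c_1s-c_ps^p-c_qs^q).
\end{equation}
\end{lemma}

\begin{proof}
Let $D=(\nabla f_1(t,z),\dots,\nabla f_n(t,z))$. Strong convexity and
Lemma \ref{lem:G} give
\[
\ip{e}{G(t,x)}\ge\mu\|e\|^2+\ip{e}{D}-\sqrt n\,C_A\|e\| .
\]
Moreover,
\[
\ip{e}{D}=\ip{\Pi x}{\Pi D}+(\tilde x-z)^T\sum_i\nabla f_i(t,z).
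\]
For either choice of $z$, one factor of the last term is zero. By
\eqref{eq:var} and Assumption \ref{A:f}, $\alpha_1\|\Pi D\|\le H$. Finally,
$\ip{e}{\Gamma(x)}=\ip{x}{\Gamma(x)}$, and Lemma \ref{lem:graph} applies.
\end{proof}

The constants $k_2=2^{(p+1)/2}c_p$ and $k_3=2^{(q+1)/2}c_q$ below are exactly
those of \cite{LH}. A hat marks a constant that we have changed.

\begin{theorem}\label{th:cons}
Let
\[
\hat k_4=\frac n2\left(\frac{\alpha_1^2(L_3^2+2C_A^2)}{2\alpha_2\lambda_2[\mathcal L]}
+\bar\sigma^2\right),\quad
\Delta_0=\Bigl(\frac{\hat k_4}{k_3}\Bigr)^{\frac2{q+1}},\quad
T_0=\int_0^\infty\frac{dv}{k_2v^{\frac{p+1}2}+k_3v^{\frac{q+1}2}}<\infty .
\]
For all positive gains, system \eqref{eq:red} achieves Pfxc:
\begin{equation}\label{eq:cons}
\frac1n\E\|\Pi\bar x(t)\|^2\le\frac{2\Delta_0}n\qquad\text{for all }t\ge T_0 .
\end{equation}
Moreover, let $\Delta>0$ be any level for which
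$\bar k_2=k_2-\hat k_4\Delta^{-\frac{p+1}2}$ and
$\bar k_3=k_3-\hat k_4\Delta^{-\frac{q+1}2}$ are positive. Then
$\tau=\inf\{t:\frac1n\E\|\Pi\bar x(t)\|^2\le2\Delta/n\}$ satisfies
\begin{equation}\label{eq:tau}
\tau\le T_0\le
\frac{2(\bar k_2/\bar k_3)^{\frac{1-p}{q-p}}}{\bar k_2(1-p)}
+\frac{2(\bar k_2/\bar k_3)^{\frac{1-q}{q-p}}}{\bar k_3(q-1)},
\end{equation}
and the consensus error is at most $2\Delta/n$ for all $t>\tau$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:ball} to $e=\Pi\bar x$, for which
$\|S\|_F^2\le n\bar\sigma^2$, with the radius
\[
\dot\rho=-c_p\rho^p-c_q\rho^q,\qquad\rho(0)=\|\Pi x^o\| .
\]
Separating variables, with $v=\rho^2/2$, shows that $\rho(t)=0$ for $t\ge T_0$.
Where $u>0$ we have $s=\|e\|=\rho+u$, so $s\ge u$, $s^p\ge\rho^p$ and
$s^q\ge\rho^q+u^q$. By \eqref{eq:drift}, with $z$ the average state, the left
side of \eqref{eq:ball} is therefore at most
\[
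(H+\Theta)u-c_1u^2-c_qu^{q+1}+\frac{n\bar\sigma^2}2
\le\frac{(H+\Theta)^2}{4c_1}+\frac{n\bar\sigma^2}2-k_3U^{\frac{q+1}2}
\le\hat k_4-k_3U^{\frac{q+1}2}.
\]
As $U(0)=0$, it follows that $\E U(t)\le\Delta_0$ for all $t$. For $t\ge T_0$
this is \eqref{eq:cons}.

The condition $\bar k_3>0$ means $\Delta>\Delta_0$, so $\tau\le T_0$. To bound
$T_0$, split its integral at $(\bar k_2/\bar k_3)^{2/(q-p)}$. The denominator is
at least $\bar k_2v^{(p+1)/2}$ on the left part and at least
$\bar k_3v^{(q+1)/2}$ on the right part, which gives \eqref{eq:tau}. For the
last claim, restart the argument with $\rho\equiv0$ at any time when the error
is at most $2\Delta/n$.
\end{proof}

\begin{remark}\label{rem:cons}
Theorem 4.2 of \cite{LH} asserts the outer bound in \eqref{eq:tau} for a
particular choice of $\Delta$, with
\[
k_4=\frac{2\alpha_1L_3^2}{L_2}+n\alpha_1C_A+\bar\sigma^2
\]
in place of $\hat k_4$. We read its exponents in $\bar k_2,\bar k_3$, printed as
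$p,q$, as $\frac{p+1}2,\frac{q+1}2$. These are the values given by the criterion
it invokes, and they appear in \cite[Theorem IV.2]{LH25}. It also assumes
$k_1=2c_1-4\alpha_1L_2-2\alpha_1C_A>0$, where we have restored a factor $L_2$
from its estimate (10). Under that condition,
\[
\hat k_4\le\frac n2\Bigl(\frac{\alpha_1L_3^2}{4L_2}+\alpha_1C_A+\bar\sigma^2\Bigr)
\le\frac n2\,k_4 .
\]
Example \ref{ex:cons} shows that a factor growing with $n$ is unavoidable.
\end{remark}

The other choice of $z$ gives the tracking bound.

\begin{theorem}\label{th:track}
For all positive gains, the tracking error of \eqref{eq:red} is MS-GEUB. More
precisely, let $J(t)=\frac1n\E\|\bar x(t)-\one\otimes x_t^*\|^2$. For every
$\hat k_5\in(0,2\alpha_1\mu)$ and all $t\ge0$,
\begin{equation}\label{eq:track}
J(t)\le J(0)\exp(-\hat k_5t)+\frac{2\hat k_6}{n\hat k_5}\bigl(1-\exp(-\hat k_5t)\bigr),
\end{equation}
where
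\[
\hat k_6=\frac n2\left(\frac{(\alpha_1C_A+M)^2}{2\alpha_1\mu-\hat k_5}
+\frac{\alpha_1^2L_3^2}{4\alpha_2\lambda_2[\mathcal L]}+\bar\sigma^2\right).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:ball} to $e=\bar x-\one\otimes x_t^*$ with $\rho\equiv0$.
By \eqref{eq:drift} and Assumption \ref{A:star}, the left side of
\eqref{eq:ball} is at most
\[
-\hat k_5U
+\Bigl[(\Theta+\sqrt nM)\|e\|-\bigl(\alpha_1\mu-\tfrac{\hat k_5}2\bigr)\|e\|^2\Bigr]
+\bigl[Hs-c_1s^2\bigr]+\frac{n\bar\sigma^2}2 .
\]
Maximizing the two brackets bounds this by $\hat k_6-\hat k_5U$. Solving
$\dot v=\hat k_6-\hat k_5v$ gives \eqref{eq:track}.
\end{proof}

\begin{remark}\label{rem:track}
Theorem 4.3 of \cite{LH} asserts \eqref{eq:track} with
$k_5=\alpha_1\mu-\alpha_1+\alpha_2\lambda_2[\mathcal L]-1>0$ and
$k_6=\frac n2(\alpha_1C_A+M+\bar\sigma^2)$. Example \ref{ex:track} disproves
this and shows that our range for $\hat k_5$ cannot be enlarged.
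\end{remark}

By Theorem \ref{th:approx} and the triangle inequality in $L^2$, the
root-mean-square consensus and tracking errors of
\eqref{eq:slow}--\eqref{eq:fast} on $[0,T]$ exceed those of \eqref{eq:red} by at
most $(C(T)(\varepsilon+\beta_\varepsilon^2)/n)^{1/2}$. As in
\cite[Theorem 4.1]{LH}, this is a finite-horizon statement, and $C(T)$ depends on
the initial data.

\section{Examples}

Both examples have $d=1$, no noise and quadratic costs. Central differences are
then exact, so $G_i=\nabla f_i$.

\begin{example}[the consensus constant]\label{ex:cons}
Take the complete graph with unit weights and $n$ even, so that
$\lambda_2[\mathcal L_m]=n$. Let $f_i(x)=x^2/(2n)-\zeta_ix$, where
$\zeta_i=\pm1$ and $\sum_i\zeta_i=0$. The assumptions hold with $\mu=L_1=1/n$,
$L_2=1$, $L_3=2$ and $x_t^*=0$. For $\alpha_1=1$ and $\alpha_2=3/n$, the
constants in Remark \ref{rem:cons} are $k_1=2-2C_A>0$ and $k_4=8+(1+a)/2$. Choose
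\[
\alpha_3=2^{1-p}k_4\,n^{-\frac{p+1}2},\qquad
\alpha_4=2^{1-q}k_4\,n^{\frac{q-3}2},
\]
so that $k_2=k_3=2k_4$. With design constant $\omega=1/2$, the level in
\cite[Theorem 4.2]{LH} is
\[
\Delta=\min\Bigl\{\bigl(\tfrac{k_4}{(1-\omega)k_2}\bigr)^{\frac2{p+1}},
\bigl(\tfrac{k_4}{(1-\omega)k_3}\bigr)^{\frac2{q+1}}\Bigr\}=1,
\]
and its constants $\bar k_2,\bar k_3$ both equal $k_4>0$. Since $\Delta=L_2=1$,
the misprints noted in Remark \ref{rem:cons} play no role.

System \eqref{eq:red} has solutions $\bar x_i=\zeta_is/\sqrt n$, $s>0$, with
\[
\dot s=\sqrt n-(3+1/n)s-k_4\,(n^{1-p}s^p+s^q).
\]
Fix $p>1/2$ and $q>1$. For large $n$, the right side is positive at $s=2$. The
solution with $s(0)=2$ then has consensus error $s^2/n\ge4/n>2\Delta/n$ at all
times. Thus $\tau=\infty$, contrary to the printed theorem. The same
construction works if $k_4$ is replaced by any fixed multiple of itself.
\end{example}

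\begin{example}[the tracking constants]\label{ex:track}
Let $n=2$, $a_{12}=1$ and $f_i(t,x)=\frac\mu2(x-Mt)^2$, so that $L_1=L_2=\mu$,
$L_3=0$ and $x_t^*=Mt$. Start both agents at $\eta_0$. They remain equal, the
coupling vanishes, and their common error is
\[
\eta(t)=\eta_0\exp(-\alpha_1\mu t)
-\frac M{\alpha_1\mu}\bigl(1-\exp(-\alpha_1\mu t)\bigr).
\]
For $\alpha_1=\mu=M=1$ and $\alpha_2=2$, we have $J(t)=\eta(t)^2\to1$. The
constants in Remark \ref{rem:track} give $k_5=3$ and the ultimate bound
$(C_A+1)/3<2/3$, which is false.

For any parameters and fixed $t>0$, the difference
$\eta(t)^2-\eta_0^2\exp(-2\alpha_1\mu t)$ tends to $+\infty$ as
$\eta_0\to-\infty$. Hence \eqref{eq:track} fails for every rate
$\hat k_5\ge2\alpha_1\mu$, however $\hat k_6$ is chosen.
\end{example}

\section{Conclusion}

Consensus and tracking for the reduced system of Li and Huang follow from one
drift inequality, centered once at the average state and once at the minimizer.
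The argument needs no gain condition and no imported stability criterion. It
recovers the form of both original bounds, with corrections to the constants
that the examples show to be needed. Estimates for the full slow-fast system
that are uniform in time are not treated here.

\end{document}
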